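# The Price of Loss-Calibrated Variational Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much loss calibration improves the decisions made with a mean-field variational approximation. We call the *price* of a rule the worst ratio of its posterior risk to that of the Bayes action, over all action sets and all measurable losses with values in $[1,K]$. Let the outcome depend on $k$ linear features of a $d$-dimensional parameter. For well-conditioned Gaussian and nearly Gaussian posteriors, we prove that loss-calibrated variational Bayes (LCVB) has price $O((\log K)^{k/2})$, with a constant independent of $d$, and that this order is attained. Naive variational Bayes pays a power of $K$, and no other choice of factorized approximation removes this cost. For general smooth, strongly log-concave posteriors, upper and lower bounds show that the price of LCVB is governed by the errors of variational *means* alone. In a Gaussian newsvendor problem, LCVB is within a constant factor of optimal for all costs and all dimensions.

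## 1 Introduction

In this paper we prove that calibrating a variational approximation to the loss gives an exponential improvement in the worst-case quality of decisions. Let $\pi_n$ be the posterior of a parameter $\theta\in\mathbb R^d$ given $n$ observations. An action $a\in\mathcal A$ incurs a loss $\ell(a,Y)>0$, where the outcome $Y$ has density $p(y|\theta)$. With $G(a,\theta)=\int\ell(a,y)p(y|\theta)\,dy$, the Bayes action is

$$\mathtt a^*\in\arg\min_{a}\ \mathbb E_{\pi_n}G(a,\theta).$$

When $\pi_n$ is intractable, *naive variational Bayes* (NVB) replaces it by its Kullback–Leibler projection onto a family $\mathcal Q$. *Loss-calibrated variational Bayes* (LCVB) lets the approximation depend on the action:

$$\mathtt a^*_{LC}\in\arg\min_a\ \sup_{q\in\mathcal Q}\ \big\{\mathbb E_q\log G(a,\theta)-\mathrm{KL}(q\|\pi_n)\big\}.\tag{1}$$

Loss calibration is due to Lacoste-Julien, Huszár and Ghahramani [8], and was developed in [1, 7, 12]. Rainforth et al. [16] pursue a related idea for Monte Carlo. Jaiswal, Honnappa and Rao [4] formulated (1) in the expectation that it would outperform NVB, and proved that both rules are consistent. In [5] they give finite-sample bounds on the gap between each rule and an oracle that knows the parameter. Plummer [14, 15] describes the bias of variational expectations and the local geometry of regret for a specified loss. To our knowledge, none of these results says whether calibration gives a better guarantee than NVB, or by how much.

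The difficulty is that the inner supremum in (1) falls short of $\log\mathbb E_{\pi_n}G(a,\theta)$ by the divergence from $\mathcal Q$ to the density proportional to $G(a,\cdot)\pi_n$. For a mean-field family this divergence is typically of order $d$, so the direct bound on the ratio of risks is $e^{O(d)}$. What matters is how much the divergence varies with the loss. Sheng et al. [17] bound the change in the optimal mean-field objective under a change of target, but their bound has a factor $\sqrt d$ and needs both targets to be log-concave. The density $G(a,\cdot)\pi_n$ can have many modes.

More precisely, Proposition 3.1 estimates the LCVB objective for all losses at once, with an error independent of $d$. Proposition 4.1 deduces that, up to a factor of order $(\log K)^{k/2}$, the price of LCVB is controlled from above and below by the accuracy of variational means under linear tilts. Errors in variational variances play no role. Accuracy of tilted means is the condition under which Giordano, Broderick and Jordan [2] recover posterior covariances by linear response; here it controls every decision problem. Proposition 4.2 verifies the condition for regular high-dimensional posteriors, and gives the separation

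$$\text{price of LCVB}\ \lesssim\ (\log K)^{k/2},\qquad \text{price of NVB}\ \gtrsim\ K^{c}.$$

Corollary 4.1 shows that the exponent $k/2$ is sharp. Proposition 4.3 extends the lower bound to every factorized approximation chosen without the loss. Corollary 4.2 gives the separation in fixed-dimensional regular models without convexity.

Finally, we apply the results to the newsvendor problem, where even the logarithm disappears.

Section 2 defines the two rules and their price. Section 3 describes the LCVB objective, Section 4 bounds the prices, and Section 5 treats the newsvendor. Proofs are in the appendix.

## 2 Variational Decision Rules

### 2.1 The NVB and LCVB Algorithms

Throughout, $\mathcal Q$ is either the family of all product densities on $\mathbb R^d$ or the family of Gaussians with diagonal covariance. Every result holds for both. Write $J(q)=\mathrm{KL}(q\|\pi_n)$, discard the members of $\mathcal Q$ with $J(q)=\infty$, and let $q^*$ minimize $J$. For a function $f$ of $\theta$, put

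$$\Lambda(f)=\sup_{q\in\mathcal Q}\{\mathbb E_qf-J(q)\}.$$

As in [4], we study global optimizers.

Fix $K>1$ and put $L=\log K$. Let $\mathcal L_K$ be the set of measurable functions of the outcome with values in $[1,K]$. We identify an action with its loss $\ell\in\mathcal L_K$ and write $G_\ell(\theta)=\int\ell(y)p(y|\theta)\,dy$. The Bayes, NVB and LCVB rules minimize, respectively,

$$R(\ell)=\mathbb E_{\pi_n}G_\ell,\qquad R_{NV}(\ell)=\mathbb E_{q^*}G_\ell,\qquad R_{LC}(\ell)=e^{\Lambda(\log G_\ell)-\Lambda(0)}.$$

The normalization by $\Lambda(0)$ does not affect the decision. It presents $R_{LC}$ as a ratio of two approximate integrals, like the Laplace estimates of Tierney and Kadane [18].

### 2.2 The Price of a Decision Rule

**Definition 2.1 (Price).** For $\bullet\in\{NV,LC\}$, let

$$\rho_\bullet=\sup\Big\{\frac{R(\ell)}{R(\ell')}:\ \ell,\ell'\in\mathcal L_K,\ R_\bullet(\ell)\le R_\bullet(\ell')\Big\}.$$

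This is the smallest factor by which the rule is guaranteed to approximate the posterior risk of the Bayes action, for every action set and every way of breaking ties. It is defined for each data set.

Each $R_\bullet$ takes values in $[1,K]$ and is exact on constants. Comparing $\ell$ with the constant loss $R_\bullet(\ell)$ gives the first inequality in

$$\sup_{\ell}\Big|\log\frac{R_\bullet(\ell)}{R(\ell)}\Big|\ \le\ \log\rho_\bullet\ \le\ \operatorname*{osc}_{\ell}\ \log\frac{R_\bullet(\ell)}{R(\ell)},\tag{2}$$

and the second is immediate. Here $\operatorname{osc}=\sup-\inf$. We write $\Delta$ for the right-hand side when $\bullet=LC$. A bound on $\Delta$ applies equally to the utility-maximizing form of calibration in [8].

## 3 Structure of the LCVB Objective

Write $\pi_n=e^{-V}$. We begin with the usual setting of mean-field theory in high dimension [9, 17], which we relax in Sections 4.2 and 4.3.

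**Assumption 3.1.** The potential $V$ is $C^2$, and $I\preceq\nabla^2V\preceq\kappa I$.

Both rules are invariant under rescaling the coordinates, so the lower bound fixes units and $\kappa$ is a condition number. The letters $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change between occurrences.

We assume nothing further about the loss. The next condition concerns the outcome.

**Assumption 3.2.** The outcome has a positive density $p(y|z)$ that depends on $\theta$ through $z=P\theta$, where $P\in\mathbb R^{k\times d}$ and $PP^\top=I_k$. For some $M>0$ and every $y$, the map $z\mapsto\log p(y|z)+\frac M2|z|^2$ is convex.

This covers Gaussian, Student and logistic outcomes, and finite batches of them. In our units, $M$ bounds the information in the outcome relative to that in the data. We write $Z=P\theta$, and call the outcome *Gaussian* if $Y|Z\sim N(Z,M^{-1}I_k)$. Let $w_i$ be the squared norm of the $i$th column of $P$, so that $\sum_iw_i=k$. For a function $f$ on $\mathbb R^k$, we abbreviate $\Lambda(f\circ P)$ to $\Lambda(f)$.

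**Definition 3.1 (Profile free energy).** Let

$$\Phi(m)=\inf\{J(q):q\in\mathcal Q,\ \mathbb E_q\theta=m\},\qquad \Gamma(z)=\inf_{Pm=z}\Phi(m).$$

Free energies at a fixed mean are classical in statistical physics [13]. The main result of this section shows that $\Gamma$, a function of $k$ variables, determines the LCVB objective.

**Proposition 3.1.** Under Assumption 3.1, let $f:\mathbb R^k\to\mathbb R$ have at most linear growth, with $f+\frac M2|\cdot|^2$ convex. Then

$$\sup_z\{f(z)-\Gamma(z)\}-\frac{Mk}2\ \le\ \Lambda(f)\ \le\ \log\int e^{f(z)-\Gamma(z)}dz+\frac{Mk}2+Ck.\tag{3}$$

If $\max_iw_i\le1/(2\kappa)$, then also

$$\Lambda(f)\le\sup_z\{f(z)-\Gamma(z)\}+\kappa k.\tag{4}$$

Mixtures of log-convex functions are log-convex, so under Assumption 3.2 the proposition applies to $f=\log G_\ell$ for every $\ell\in\mathcal L_K$. It says that LCVB behaves like an exact Bayes rule under the density proportional to $e^{-\Gamma}$. For a Gaussian posterior this density is the true marginal of $Z$, however poorly $q^*$ approximates that marginal.

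The lower bound in (3) is Jensen's inequality. The upper bound must rule out a product density that gains by spreading out in many coordinates at once. The proof shows that at most $4\kappa k$ coordinates can gain substantially in this way, and that their entropy is paid for by the entropy of a noisy copy of $Z$.

## 4 Price of Decisions

The bounds are expressed through

$$s=\frac{M}{1+M}\log K,\qquad \mathcal E=\frac k2\log\Big(1+\frac sk\Big)+(M+C)k.$$

The number $s$ is large when the stakes are high and parameter uncertainty matters for the outcome. For fixed $k,\kappa,M$, the quantity $e^{\mathcal E}$ has order $(\log K)^{k/2}$ as $K\to\infty$.

### 4.1 Analysis of the LCVB Decision Rule

For $t\in\mathbb R^k$, let $\pi^t\propto e^{t\cdot P\theta}\pi_n$, and let $q^t$ minimize $\mathrm{KL}(\cdot\|\pi^t)$ over $\mathcal Q$. Denote their means by $m^t$ and $\hat m^t$, and put $g(t)=\mathrm{KL}(q^t\|\pi^t)$. Lemma B.1 shows that

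$$\nabla g(t)=P(m^t-\hat m^t).\tag{5}$$

Consequently the two quantities

$$\beta=|\nabla g(0)|,\qquad \Omega(r)=\operatorname*{osc}_{|t|\le r}g(t)$$

depend only on the errors of variational means.

**Proposition 4.1.** Under Assumptions 3.1 and 3.2,

$$\log\rho_{LC}\le\Delta\le\mathcal E+\Omega\big(5\kappa\sqrt{k+s}+\kappa\beta\big).\tag{6}$$

If the outcome is Gaussian, then also

$$\log\rho_{LC}\ge\min\Big\{\frac L8,\ \frac12\,\Omega\Big(\frac{\sqrt s}8\Big)\Big\}-\mathcal E.\tag{7}$$

Neither $d$ nor the divergence $g(0)$ appears. Accurate means are sufficient for a low price, and by (7) they are necessary in the integrated sense measured by $\Omega$.

The proof of (6) remains valid if the supremum in (1) is restricted to $\{q^t:t\in\mathbb R^k\}$, because these densities already give the lower bound in (3). Each $q^t$ solves a strongly log-concave mean-field problem. The non-convex part of the inner optimization is thus reduced to $k$ dimensions.

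**Corollary 4.1.** Let Assumptions 3.1 and 3.2 hold.

1. If $\pi_n$ is Gaussian, then $\rho_{LC}\le e^{(M+C)k}(1+s/k)^{k/2}$. If moreover the outcome is Gaussian and $\max_iw_i\le1/(2\kappa)$, then $\rho_{LC}\ge e^{-Ck}(1+s/k)^{k/2}$.
2. Suppose that $Z$ consists of $k$ coordinates of $\theta$. Suppose also that there are constants $c_{ij}$ with $|\partial_{ij}V|\le c_{ij}$ for $i\ne j$ and $\partial_{ii}V\ge1+\sum_{j\ne i}c_{ij}$. Then $\log\rho_{LC}\le\mathcal E+C\sqrt{ks}$.

Part 2 gives a price of $K^{o(1)}$, uniformly in $d$, for posteriors that may be far from Gaussian. The lower bound in part 1 applies even when $\pi_n\in\mathcal Q$, in which case NVB is exact. So LCVB does not dominate NVB on every problem.

### 4.2 Comparison with the NVB Decision Rule

We now require strong convexity only at the posterior mode $\theta^*$.

**Assumption 4.1.** The potential $V$ is $C^2$, and $0\preceq\nabla^2V\preceq\kappa I$. The matrix $H=\nabla^2V(\theta^*)$ satisfies $H\succeq2I$. For some $\tau>0$ and all $\theta$, we have $\|\nabla^2V(\theta)-H\|\le\tau|\theta-\theta^*|$ in operator norm.

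An example is logistic regression with a Gaussian prior and covariates $x_i$, when the Gram matrix and the observed information have eigenvalues of order $n$. After scaling the parameter by a multiple of $\sqrt n$, one can take $\tau$ of order $n^{-3/2}\sup_{|u|=1}\sum_i|x_i\cdot u|^3$.

Let $D$ be the diagonal part of $H$, and set

$$N=d+L,\qquad \varepsilon=\tau\sqrt N,\qquad \delta=\|P(H^{-1}-D^{-1})P^\top\|.$$

Thus $\delta$ is the familiar mean-field error in the covariance of $Z$.

**Proposition 4.2.** Let Assumptions 3.2 and 4.1 hold, with $\varepsilon^2\log(eN)\le c$. There is a vector $\mathbf e$, not depending on $P$, with $|\mathbf e|\le C\tau d$ and

$$\log\rho_{LC}\le\mathcal E+C\big(\varepsilon s+|P\mathbf e|\sqrt s+|P\mathbf e|^2\big).\tag{8}$$

If the outcome is Gaussian, then

$$\log\rho_{NV}\ge\frac{(\delta-C\varepsilon)s}{128}-4.\tag{9}$$

To interpret this, fix $k,\kappa,M$ and $\alpha>0$. Let $d\le n$, and let $K\to\infty$ at most polynomially in $n$. The last term of (8) then tends to zero in either of two cases:

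- For every $P$, if $\tau^2d^2\le n^{-\alpha}$.
- In probability, if $\tau^2d\le n^{-\alpha}$ and $P$ is drawn independently of the data with $\|\mathbb EP^\top P\|=O(1/d)$, as for a new isotropic covariate. Indeed $\mathbb E|P\mathbf e|^2=O(\tau^2d)$.

In both cases $\rho_{LC}=O((\log K)^{k/2})$. By (9), $\rho_{NV}$ grows as a power of $K$ whenever the outcome is Gaussian and $\delta$ stays away from zero.

One might try to repair NVB by fitting the approximation with another divergence. Margossian, Pillaud-Vivien and Saul [10] show that a factorized Gaussian must trade off different measures of uncertainty. For decisions, every factorized approximation has a polynomial price.

**Proposition 4.3.** Let $\pi_n$ be Gaussian with covariance $\Sigma$ and satisfy Assumption 3.1. Let $Z=(\theta_i,\theta_j)$ with $i\ne j$, and let the outcome be Gaussian. For every product probability measure $q$, the rule that minimizes $\mathbb E_qG_\ell$ has price at least $\frac13\exp(|\Sigma_{ij}|s/64)$.

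Here $q$ may depend on the posterior, on $K$ and on the outcome model, but not on the loss. On the same problem, LCVB has price $O(\log K)$.

### 4.3 Fixed Dimension without Convexity

If constants exponential in $d$ are acceptable, a short argument removes log-concavity.

**Proposition 4.4.** Suppose that $\nabla^2V\preceq\kappa I$ and that Assumption 3.2 holds. For every set $B$ with $\pi_n(B)\ge1-1/(2K)$,

$$\rho_{LC}\le2\Big(\frac{\kappa+M}{2\pi}\Big)^{d/2}\operatorname{vol}(B).$$

We apply this in the fixed-dimensional, large-sample regime studied in [4].

**Corollary 4.2.** Consider i.i.d. observations from $p(\cdot|\vartheta_0)$, with $\vartheta\in\mathbb R^d$ and positive definite Fisher information $\mathcal I$. Let $Y$ be the next $n$ observations. Assume the following.

1. The log prior and every $\log p(x|\cdot)$ have Hessian at least $-\lambda I$, for a fixed $\lambda>0$.
2. For some $\hat\vartheta_n=\vartheta_0+O_P(n^{-1/2})$, the laws of $\sqrt n(\vartheta-\hat\vartheta_n)$ under $\pi_n$ and $q^*$ converge in total variation, in probability, to $N(0,\mathcal I^{-1})$ and $N(0,\operatorname{diag}(\mathcal I)^{-1})$.
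3. Some estimator satisfies $\sqrt n(T_n(Y)-\vartheta_n)\Rightarrow N(0,\mathcal I^{-1})$ under every sequence $\vartheta_n=\vartheta_0+O(n^{-1/2})$.

Let $\gamma<\frac12\max_i\{1-1/(\mathcal I_{ii}(\mathcal I^{-1})_{ii})\}$. For every sufficiently large fixed $K$, with probability tending to one,

$$\rho_{LC}\le C'(\log K)^{d/2}\qquad\text{and}\qquad\rho_{NV}\ge K^\gamma,$$

where $C'$ depends only on $d,\lambda,\mathcal I$.

Condition 2 is the conclusion of the classical and variational Bernstein–von Mises theorems [19, 20], and condition 3 asks for a regular efficient estimator. One can take $\gamma>0$ whenever $\mathcal I$ is not diagonal.

## 5 Newsvendor Example

Consider the loss $\ell(a,y)=h(a-y)_++b(y-a)_+$, with $a\in\mathbb R$ and $h,b>0$. It is neither bounded nor bounded away from zero. Let demand follow a Bayesian linear regression, so that $k=1$, the outcome is Gaussian, and $\pi_n=N(m,H^{-1})$ with $I\preceq H\preceq\kappa I$. Then $q^*=N(m,D^{-1})$. The exact and naive predictive variances are

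$$v_0=PH^{-1}P^\top+M^{-1},\qquad v_1=PD^{-1}P^\top+M^{-1}.$$

**Proposition 5.1.** For all $h$ and $b$, the posterior risk of the LCVB order is at most $\min\{e^{M+C},\,2(\kappa+M)^{d/2}\}$ times the optimum. If $v_1<v_0$, the corresponding ratio for NVB is $(b/h)^{1-v_1/v_0+o(1)}$ as $b/h\to\infty$.

For instance, take $d=2$, $H_{11}=H_{22}=5$, $H_{12}=-4$, $P=(1,1)/\sqrt2$ and $M=9$. The LCVB ratio never exceeds $36$, while the NVB ratio is $(b/h)^{0.72+o(1)}$.

## A Proof of Proposition 3.1

We write $\mathcal H$ for differential entropy and $W_2$ for the Wasserstein distance. Under Assumption 3.1, members of $\mathcal Q$ have finite entropy and second moment, and $J(q)=\mathbb E_qV-\mathcal H(q)$.

**Lemma A.1.**

(a) If $q\in\mathcal Q$ has coordinate standard deviations $\sigma_i$, then some $q'\in\mathcal Q$ with the same mean and standard deviations $\min(\sigma_i,1)$ satisfies $J(q')\le J(q)-\frac12\sum_i(\sigma_i-1)_+^2$.

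(b) The functions $\Phi$ and $\Gamma$ are 1-strongly convex with $\kappa$-Lipschitz gradients.

(c) There is a continuous map $\mu:\mathbb R^k\to\mathbb R^d$ such that, for all $m$ and $z$,

$$\Phi(m)\ge\Gamma(z)+\nabla\Gamma(z)\cdot(Pm-z)+\tfrac12|m-\mu(z)|^2.\tag{10}$$

*Proof.* (a) Let $q$ have mean $m$, suppose $\sigma_i>1$, and replace $\theta_i$ by $m_i+u(\theta_i-m_i)$. As a function of $u$, the expectation of $V$ has derivative zero at $u=0$, by independence. Its second derivative is at least $\sigma_i^2$. Moving from $u=1$ to $u=1/\sigma_i$ therefore lowers it by at least $(\sigma_i^2-1)/2$. The entropy falls by $\log\sigma_i\le\sigma_i-1$. So $J$ falls by at least $(\sigma_i-1)^2/2$. Repeat for each coordinate.

(b) Couple $q_0,q_1\in\mathcal Q$ monotonically in each coordinate, and let $q_u$ be the law of the linear interpolation. Then $q_u\in\mathcal Q$. Entropy is concave along this path [11], so, as in [9],

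$$J(q_u)\le(1-u)J(q_0)+uJ(q_1)-\tfrac12u(1-u)W_2^2(q_0,q_1).\tag{11}$$

Since $W_2$ dominates the distance between means and $\|P\|=1$, both $\Phi$ and $\Gamma$ are 1-strongly convex.

Next, $\Phi(m)$ is the infimum of $\mathbb E_qV(m+\theta)-\mathcal H(q)$ over centered $q\in\mathcal Q$. Hence $\Phi-\frac\kappa2|\cdot|^2$ is concave. The same holds for $\Gamma(z)=\inf_{u\in\ker P}\Phi(u+P^\top z)$. Together with convexity, this gives the Lipschitz gradients.

(c) Let $\mu(z)$ minimize $\Phi$ on $\{Pm=z\}$. The function $\Phi-\Gamma\circ P$ is nonnegative and vanishes at $\mu(z)$. So $\nabla\Phi(\mu(z))=P^\top\nabla\Gamma(z)$. Strong convexity of $\Phi$ now gives both the continuity of $\mu$ and (10). ∎

*Proof of Proposition 3.1.* Let $\theta\sim q\in\mathcal Q$ have mean $m$ and standard deviations $\sigma_i$. Independence gives $\mathbb E|Z-Pm|^2=\sum_iw_i\sigma_i^2$. We also use

$$x\sigma^2-\tfrac12(\sigma-1)_+^2\le\frac{x}{1-2x}\le2x\qquad(\sigma\ge0,\ 0\le x\le\tfrac14).\tag{12}$$

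*Lower bound.* By Lemma A.1(a), the infimum defining $\Gamma(z)$ may be restricted to densities with all $\sigma_i\le1$. For these, Jensen's inequality gives $\mathbb Ef(Z)\ge f(z)-Mk/2$.

*Proof of (4).* Let $A=\sup(f-\Gamma)$. Then

$$\mathbb Ef(Z)\le A+\mathbb E\Gamma(Z)\le A+\Gamma(Pm)+\frac\kappa2\sum_iw_i\sigma_i^2.$$

By Lemma A.1(a), $J(q)\ge\Gamma(Pm)+\frac12\sum_i(\sigma_i-1)_+^2$. Subtract, and apply (12) with $x=\kappa w_i/2$.

*Upper bound in (3).* Let $S=\{i:w_i>1/(4\kappa)\}$, so that $j=|S|\le4\kappa k$. Put $\bar\theta=(\theta_S,m_{S^c})$ and $W=Z+\xi$, where $\xi\sim N(0,I_k)$ is independent of $\theta$. We combine three inequalities.

First, for $x\in\mathbb R^S$, let $q_x=N(x,\kappa^{-1}I)\otimes q_{S^c}\in\mathcal Q$. Adding this Gaussian noise raises the expectation of $V$ by at most $j/2$. Hence

$$\mathbb EJ(q_{\theta_S})\le J(q)+\mathcal H(\theta_S)-\frac j2\log\frac{2\pi}\kappa.$$

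Applying Lemma A.1(a) to each $q_x$ gives

$$J(q)\ge\mathbb E\Phi(\bar\theta)+\frac12\sum_{i\notin S}(\sigma_i-1)_+^2-\mathcal H(\theta_S)+\frac j2\log\frac{2\pi}\kappa.\tag{13}$$

Second, apply (10) with $m=\bar\theta$ and $z=W$. Since $\mathbb E[W|\theta_S]=P\bar\theta$,

$$\mathbb E\big[\nabla\Gamma(W)\cdot(P\bar\theta-W)\big]=\mathbb E\big[(\nabla\Gamma(W)-\nabla\Gamma(P\bar\theta))\cdot(P\bar\theta-W)\big]\ge-\kappa\,\mathbb E|W-P\bar\theta|^2.$$

Therefore

$$\mathbb E\Phi(\bar\theta)\ge\mathbb E\Gamma(W)-\kappa k-\kappa\sum_{i\notin S}w_i\sigma_i^2+\frac12\mathbb E|\theta_S-\mu(W)_S|^2.\tag{14}$$

Third, compare the conditional law of $\theta_S$ given $W$ with $N(\mu(W)_S,I)$. Nonnegativity of relative entropy gives

$$\frac12\mathbb E|\theta_S-\mu(W)_S|^2+\frac j2\log2\pi\ge\mathcal H(\theta_S|W)\ge\mathcal H(\theta_S)-\mathcal H(W).\tag{15}$$

The last step uses the chain rule and $\mathcal H(W|\theta_S)\ge\mathcal H(\xi)\ge0$.

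Add (13)–(15), and apply (12) with $x=\kappa w_i$ for $i\notin S$. The entropy of $\theta_S$ cancels, leaving

$$J(q)\ge\mathbb E\Gamma(W)-\mathcal H(W)-3\kappa k-2\kappa k\log\kappa.$$

Conditional Jensen gives $\mathbb Ef(Z)\le\mathbb Ef(W)+Mk/2$. The Gibbs variational inequality gives $\mathbb E(f-\Gamma)(W)+\mathcal H(W)\le\log\int e^{f-\Gamma}$. These three bounds prove (3). ∎

## B Proof of Proposition 4.1

We use the following standard facts [21]. Let $\nu\propto e^{-F}$ on $\mathbb R^k$, with $F$ 1-strongly convex and minimized at $z_F$. Then $\mathbb E_\nu|z-z_F|^2\le k$. The law $\nu$ is *1-sub-Gaussian*, meaning that $\log\mathbb E_\nu e^{t\cdot(z-\mathbb E_\nu z)}\le|t|^2/2$ for all $t$. For $\nu'\propto e^f\nu$ with $f$ Lipschitz, the transport and log-Sobolev inequalities give

$$W_2^2(\nu',\nu)\le2\,\mathrm{KL}(\nu'\|\nu)\le\mathbb E_{\nu'}|\nabla f|^2.\tag{16}$$

Let $\psi(t)=\log\mathbb E_{\pi_n}e^{t\cdot Z}$.

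**Lemma B.1.** Under Assumption 3.1, $q^t$ exists and is unique, $\Gamma^*=\psi-g$, and (5) holds. Here $\Gamma^*$ is the convex conjugate. If $(\nu^t)$ denotes either $(\pi^t)$ or $(q^t)$, then $\nu^t$ has coordinate variances at most one, and

$$\mathbb E_{\nu^t}\nabla V=P^\top t,\qquad W_2(\nu^t,\nu^0)\le|t|,\qquad\mathbb E_{\nu^0}|\theta-\theta^*|^2\le d.\tag{17}$$

For product densities, existence and the $W_2$ bound are known from [9, 17].

*Proof.* We have $\mathrm{KL}(q\|\pi^t)=J(q)-t\cdot\mathbb E_qZ+\psi(t)$. This functional satisfies (11), both on $\mathcal Q$ and, with optimal couplings, on all densities. Minimizing sequences are therefore Cauchy in $W_2$, and lower semicontinuity gives a unique minimizer. By (11) again, the functional exceeds its minimum by at least $\frac12W_2^2(\cdot,\nu^t)$. Adding this inequality for $t$ and for $0$ gives

$$W_2^2(\nu^t,\nu^0)\le t\cdot(\mathbb E_{\nu^t}Z-\mathbb E_{\nu^0}Z)\le|t|\,W_2(\nu^t,\nu^0).$$

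Stationarity under translations gives $\mathbb E_{\nu^t}\nabla V=P^\top t$. Stationarity under dilations gives $\mathbb E_{\nu^0}[\nabla V\cdot(\theta-\theta^*)]=d$, which implies the second-moment bound. The variance bound follows from Lemma A.1(a) for $q^t$, and from sub-Gaussianity for $\pi^t$.

Finally, $\Gamma^*(t)=\sup_q\{t\cdot\mathbb E_qZ-J(q)\}=\psi(t)-g(t)$. The supremum of $t\cdot z-\Gamma(z)$ is attained at $P\hat m^t$, so $\nabla\Gamma^*(t)=P\hat m^t$. Since $\nabla\psi(t)=Pm^t$, this proves (5). ∎

**Lemma B.2.** Let $f=\log G_\ell$ with $\ell\in\mathcal L_K$. Let $F$ be 1-strongly convex on $\mathbb R^k$, and let $B_F$ be the ball of radius $4\sqrt{k+s}$ about $z_F$. Then

$$\int e^{f-F}\le2\int_{B_F}e^{f-F}\le e^{Ck}(1+s/k)^{k/2}\sup_{B_F}e^{f-F}.$$

*Proof.* If $u$ is a subgradient of the semiconvex function $f$ at $z$, then $f(z+u/M)\ge f(z)+|u|^2/(2M)$. Since $0\le f\le L$, it follows that $f$ is $\sqrt{2ML}$-Lipschitz.

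Let $\nu\propto e^{-F}$ and $\nu'\propto e^f\nu$. We have $d\nu'/d\nu\le K$, so with (16),

$$\mathrm{KL}(\nu'\|\nu)\le\min(L,ML)\le2s,\qquad W_2(\nu',\nu)\le2\sqrt s.$$

Thus $\mathbb E_{\nu'}|z-z_F|^2\le(\sqrt k+2\sqrt s)^2\le5(k+s)$. Markov's inequality gives $\nu'(B_F)\ge1/2$. The second inequality holds because the unit ball has volume at most $(2\pi e/k)^{k/2}$. ∎

**Lemma B.3.** Let the outcome be Gaussian. Let $\nu_1,\nu_2$ be 1-sub-Gaussian laws for $Z$, with cumulant generating functions $\psi_1,\psi_2$. If $|\log\mathbb E_{\nu_1}G_\ell-\log\mathbb E_{\nu_2}G_\ell|\le A$ for all $\ell\in\mathcal L_K$, then

$$A+2\ge\min\Big\{\frac L8,\ \sup_{|t|\le\sqrt s/8}|\psi_1(t)-\psi_2(t)|\Big\}.$$

*Proof.* We may assume $L>16$. Under both laws, $Y$ is sub-Gaussian with variance proxy $v=1+1/M=L/s$.

Suppose first that the two means are more than $\sqrt{vL}$ apart. The bisecting hyperplane bounds a half-space with probability at least $1-K^{-1/8}$ under one law and at most $K^{-1/8}$ under the other. The loss equal to $K$ on this half-space and $1$ elsewhere gives $e^A\ge K^{1/8}/4$.

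Otherwise, let $|t|\le\sqrt s/8$ and $X=t\cdot(Y-\mathbb E_{\nu_1}Y)$. Under either law, $|\mathbb EX|\le L/8$ and $X$ has variance proxy at most $L/64$. So $\mathbb Ee^X\ge K^{-1/8}$ and $\mathbb Ee^{2X}\le K^{9/32}$. Let $\ell_0$ be $e^X$ clipped to $[K^{-1/2},K^{1/2}]$. Then $\sqrt K\ell_0\in\mathcal L_K$, and

$$-K^{-1/2}e^{2X}\le\ell_0-e^X\le K^{-1/2}.$$

Under either law, $\mathbb E\ell_0/\mathbb Ee^X$ therefore lies in $[1-K^{-3/32},1+K^{-3/8}]\subset[\frac12,2]$. The centering and the Gaussian noise contribute the same factor to both values of $\mathbb Ee^X$. Hence $|\psi_1(t)-\psi_2(t)|\le A+\log4$. ∎

*Proof of Proposition 4.1.* Let $e^{-U}$ be the density of $Z$ under $\pi_n$. Prékopa's theorem shows that $U$ is 1-strongly convex, and Hölder's inequality shows that $U-\frac\kappa2|\cdot|^2$ is concave. For $F\in\{U,\Gamma\}$, comparison with Gaussian integrals gives

$$\Big|\log\int e^{t\cdot z-F(z)}dz-F^*(t)\Big|\le Ck.\tag{18}$$

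By Lemma B.1, $|U^*-\Gamma^*-g|\le Ck$. At $t=\nabla\Gamma(z)$ we obtain

$$\Gamma(z)=t\cdot z-\Gamma^*(t)\le t\cdot z-U^*(t)+g(t)+Ck\le U(z)+g(t)+Ck.$$

Exchanging the roles of $U$ and $\Gamma$ gives the other half of

$$g(\nabla U(z))-Ck\le\Gamma(z)-U(z)\le g(\nabla\Gamma(z))+Ck.\tag{19}$$

We have $z_\Gamma=P\hat m^0$ and $|z_U-Pm^0|\le\sqrt k$, so $|z_U-z_\Gamma|\le\beta+\sqrt k$. On $B_U\cup B_\Gamma$, both gradients in (19) thus have norm at most $r=5\kappa\sqrt{k+s}+\kappa\beta$. Let $g_-$ and $g_+$ be the minimum and maximum of $g$ on $\{|t|\le r\}$.

Let $f=\log G_\ell$, so that $R(\ell)=\int e^{f-U}$. The upper bound in (3), Lemma B.2 for $\Gamma$, and (19) give

$$\Lambda(f)\le\log\int_{B_\Gamma}e^{f-\Gamma}+\frac{Mk}2+Ck\le\log R(\ell)-g_-+\frac{Mk}2+Ck.$$

The lower bound in (3), then (19), then Lemma B.2 for $U$ give

$$\begin{aligned}\Lambda(f)&\ge\sup_{B_U}(f-U)-g_+-\frac{Mk}2-Ck\\&\ge\log R(\ell)-g_+-\frac k2\log\Big(1+\frac sk\Big)-\frac{Mk}2-Ck.\end{aligned}$$

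Hence $\Delta\le\mathcal E+g_+-g_-$, which is (6).

For (7), let $\hat\pi\propto e^{-\Gamma}$. By (3) and Lemma B.2, the quantity $\Lambda(f)-\log\int e^{f-\Gamma}$ lies in a fixed interval of length $\mathcal E$ for all $f=\log G_\ell$, including $f=0$. So $|\log R_{LC}(\ell)-\log\mathbb E_{\hat\pi}G_\ell|\le\mathcal E$. By (2), Lemma B.3 applies to $e^{-U}$ and $\hat\pi$ with $A=\log\rho_{LC}+\mathcal E$. By (18), their cumulant generating functions differ by $g(t)-g(0)$, up to $Ck$. Since $\sup_{|t|\le r'}|g(t)-g(0)|\ge\Omega(r')/2$ for every $r'$, (7) follows. ∎

## C Proof of Corollary 4.1

*Part 1.* A linear tilt translates a Gaussian, and $\mathcal Q$ is translation invariant. So $g$ is constant, and (6) gives the upper bound.

For the lower bound, note that $\Lambda(0)=-g(0)$. By (4) and (19),

$$R_{LC}(\ell)\le e^{Ck}\sup_zG_\ell(z)e^{-U(z)}.$$

Center $Z$, and let $\Sigma_Z$ be its covariance, so that $\kappa^{-1}I\preceq\Sigma_Z\preceq I$. Let $\bar p$ be the predictive density $N(0,\Sigma_Y)$, where $\Sigma_Y=\Sigma_Z+M^{-1}I\preceq(L/s)I$. Take $\ell(y)=\min\{K,\bar p(0)/\bar p(y)\}$.

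Given $Y=y$, the variable $Z$ has a Gaussian density $p(z|y)$ with mean $\Sigma_Z\Sigma_Y^{-1}y$. Therefore

$$G_\ell(z)e^{-U(z)}\le\bar p(0)\int p(z|y)\,dy=\bar p(0)\frac{\det\Sigma_Y}{\det\Sigma_Z}.$$

Integrating over the ellipsoid $\{y^\top\Sigma_Y^{-1}y\le2L\}$ gives

$$R(\ell)\ge\bar p(0)\,\omega_k(2L)^{k/2}\sqrt{\det\Sigma_Y},$$

where $\omega_k\ge k^{-k/2}$ is the volume of the unit ball. By (2), $\rho_{LC}\ge e^{-Ck}(s/k)^{k/2}$. Combining this with $\rho_{LC}\ge1$ proves the claim.

*Part 2.* The hypothesis implies $\sum_{j\ne i}c_{ij}\le\kappa$. Let $\nu\in\{\pi^t,q^t\}$ have mean $m$. By Lemma B.1,

$$|\partial_iV(m)-(P^\top t)_i|=|\partial_iV(m)-\mathbb E_\nu\partial_iV|\le\kappa+\sum_{j\ne i}c_{ij}\le2\kappa.$$

Every average $\bar H$ of Hessians of $V$ satisfies $\|\bar Hx\|_\infty\ge\|x\|_\infty$, by diagonal dominance. Hence

$$\|m^t-\hat m^t\|_\infty\le\|\nabla V(m^t)-\nabla V(\hat m^t)\|_\infty\le4\kappa.$$

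So $|\nabla g|\le4\kappa\sqrt k$ everywhere, and (6) gives the result. ∎

## D Proof of Proposition 4.2

We replace the posterior by a strongly log-concave one, show that this hardly changes the LCVB objective, and then estimate the tilted means. Take $\theta^*=0$. Let $r_1=C_1\sqrt N$ and $\eta=e^{-r_1^2/8}$. We first choose $C_1$ large, depending on $\kappa$. We then choose the constant $c$ in the statement small, so that in particular $\tau r_1$ is as small as needed.

*Step 1: tails.* Suppose $F$ is convex with $\nabla^2F\preceq\kappa I$, and $\nabla^2F\succeq I$ within distance $r_1$ of its minimizer $x_F$. Outside that ball, convexity gives $F(x)-F(x_F)\ge r_1|x-x_F|/2$. The integral of $e^{F(x_F)-F}$ over this region is at most

$$e^{-r_1^2/4}\int e^{-r_1|x|/4}dx=e^{-r_1^2/4}\,d!\,\omega_d(4/r_1)^d\le C^de^{-r_1^2/4}.$$

Its integral over $\mathbb R^d$ is at least $(2\pi/\kappa)^{d/2}$. For large $C_1$, the law $\nu\propto e^{-F}$ thus satisfies

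$$\nu(|x-x_F|>r_1)\le\eta.\tag{20}$$

This applies to $V$, and implies $e^{V(0)}=\int e^{V(0)-V}\le2(2\pi)^{d/2}$. Testing with $N(0,\kappa^{-1}I)$ gives $J(q^*)\le\frac d2\log\kappa+\log2$. The entropy inequality $q(A)\le(J(q)+\log2)/\log(1/\pi_n(A))$ now shows, for large $C_1$, that

$$J(q)\le J(q^*)+L+1\quad\Longrightarrow\quad q(|\theta|>r_1)\le\tfrac14.\tag{21}$$

*Step 2: a strongly log-concave posterior.* Define $\varphi$ on $[0,\infty)$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(u)=\min\{4,16(u-\frac14)_+\}$. Put $\chi(\theta)=\tau^{-2}\varphi(\tau|\theta|)$. The Hessian of $\chi$ has eigenvalues $\varphi''(u)$ and $\varphi'(u)/u$ at $u=\tau|\theta|$. It follows that:

- $\chi$ is convex, vanishes for $|\theta|\le1/(4\tau)$, and is at most $2|\theta|^2$;
- $\nabla^2\chi\succeq I$ for $|\theta|\ge1/(2\tau)$;
- $\|\nabla^2\chi(\theta)\|\le\min(4,16\tau|\theta|)$.

Thus $\tilde\pi\propto e^{-\chi}\pi_n$ satisfies Assumption 3.1 with $\kappa+4$. We mark its associated quantities by tildes. Its total variation distance from $\pi_n$ is at most $\eta\le1/K$, so $R(\ell)/\tilde R(\ell)\in[\frac12,2]$.

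*Step 3: the LCVB objective changes by a constant.* Let $f=\log G_\ell$ and $\mathcal F(q)=\mathbb E_qf-J(q)$. We claim that some $q\in\mathcal Q$ with $\mathcal F(q)\ge\Lambda(f)-1$ satisfies

$$q(|\theta|>r_1+u)\le2e^{-u^2/(16r_1^2)}\qquad(u\ge0).\tag{22}$$

Since $\Lambda(f)\ge-J(q^*)$, every $q$ with $\mathcal F(q)\ge\Lambda(f)-1$ satisfies the hypothesis of (21). So $|\theta|$ has median at most $r_1$ under $q$. For the Gaussian family, (21) also forces $\sigma_i\le2r_1$, and Gaussian concentration gives (22).

For the full product family we use a splitting device similar to one in [3]. Write $q=(1-p)q'+pq''$ by conditioning on $|\theta_i|\le r_1$ and on its complement. Both parts are product densities, and

$$\mathcal F(q)=(1-p)\mathcal F(q')+p\mathcal F(q'')-p\log p-(1-p)\log(1-p)\le\log\big(e^{\mathcal F(q')}+e^{\mathcal F(q'')}\big).$$

By (20), $e^{\mathcal F(q'')}\le K\eta$. Start with $e^{\mathcal F(q)}\ge\frac34e^{\Lambda(f)}$ and condition each coordinate in turn. The total reduction in $e^{\mathcal F}$ is at most $dK\eta\le\frac14e^{\Lambda(f)}$, for large $C_1$. The result is a product density on $[-r_1,r_1]^d$ with $\mathcal F\ge\Lambda(f)-1$. Talagrand's inequality [21] says that, under such a density, a convex 1-Lipschitz function exceeds its median by $u$ with probability at most $2e^{-u^2/(16r_1^2)}$. This proves (22).

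By (22) and the hypothesis on $\varepsilon$,

$$\mathbb E_q\chi\le CNe^{-1/(C\varepsilon^2)}\le1.$$

For every density, $\tilde J(q)=J(q)+\mathbb E_q\chi+\log\zeta$, where $\zeta=\mathbb E_{\pi_n}e^{-\chi}\in[1-\eta,1]$. Hence $\Lambda(f)-2\le\tilde\Lambda(f)\le\Lambda(f)+1$. With Step 2, this gives $\Delta\le\tilde\Delta+5$.

*Step 4: tilted means.* Suppose that $A\succeq I$ and

$$\|\nabla^2F(\theta)-A\|\le C\tau(|\theta|+\sqrt N).$$

Let the laws $\nu^t$ satisfy $\mathbb E_{\nu^t}\nabla F=P^\top t$, $W_2(\nu^t,\nu^0)\le|t|$ and $\mathbb E_{\nu^0}|\theta|^2\le CN$. Couple $\theta^0\sim\nu^0$ and $\theta^t\sim\nu^t$ optimally, and put $u=\theta^t-\theta^0$. Integrating the Hessian along the segment between them gives

$$|P^\top t-A\,\mathbb Eu|\le C\tau\,\mathbb E\big[|u|(|\theta^0|+|u|+\sqrt N)\big].$$

By Cauchy–Schwarz, for $|t|\le C\sqrt N$,

$$\big|\mathbb E_{\nu^t}\theta-\mathbb E_{\nu^0}\theta-A^{-1}P^\top t\big|\le C\varepsilon|t|.\tag{23}$$

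*Step 5: proof of (8).* Let $\mathbf e$ be the difference between the exact and variational means of $\tilde\pi$. We have $|\nabla(V+\chi)(\theta)-H\theta|\le C\tau|\theta|^2$. By (17) at $t=0$, both means have norm at most $C\tau d$. So $|\mathbf e|\le C\tau d$.

Apply (23), with $F=V+\chi$ and $A=H$, to both the exact and the variational tilts of $\tilde\pi$. The linear terms cancel in (5). With $\tilde\beta=|P\mathbf e|$, we obtain

$$|\nabla\tilde g(t)|\le\tilde\beta+C\varepsilon|t|.$$

The radius in (6) is $r\le C(\sqrt{k+s}+\tilde\beta)\le C\sqrt N$, so this estimate applies on the whole ball. Therefore

$$\tilde\Omega(r)\le2\tilde\beta r+C\varepsilon r^2\le C\big(k+\varepsilon s+\tilde\beta\sqrt s+\tilde\beta^2\big).$$

Proposition 4.1 for $\tilde\pi$, together with Step 3, proves (8).

*Step 6: proof of (9).* Write $q^*=e^{-F}$ with $F(\theta)=\sum_iF_i(\theta_i)$. For the product family, optimality in each factor gives $F_i''(x)=\mathbb E_{q^*}[\partial_{ii}V\mid\theta_i=x]$. For the Gaussian family, optimality in each scale and integration by parts give $F_i''=\mathbb E_{q^*}\partial_{ii}V$. In both cases $0\preceq\nabla^2F\preceq\kappa I$.

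By Borell's lemma, a log-concave law with mass at least $3/4$ on a centered ball of radius $r_1$ has second moment at most $Cr_1^2$. This applies to $q^*$ by (21), and yields

$$\|\nabla^2F(\theta)-D\|\le\tau(|\theta|+Cr_1).$$

Since $D\succeq2I$, we get $\nabla^2F\succeq I$ for $|\theta|\le1/(2\tau)$. The mode of a unimodal density lies within $\sqrt3$ standard deviations of its mean [6], so $|x_F|\le Cr_1$. Then (20) gives $q^*(|\theta|>1/(4\tau))\le\eta$.

Consequently $\tilde q\propto e^{-F-\chi}$ is within $\eta$ of $q^*$ in total variation. It satisfies Assumption 3.1 with $\kappa+4$, and has second moment at most $CN$. So (23) applies to the exact tilts of $\tilde q$, with potential $F+\chi$ and $A=D$.

Let $\psi_1,\psi_2$ be the cumulant generating functions of $Z$ under $\tilde\pi$ and $\tilde q$. For $|t|\le\sqrt s/8$, the two instances of (23) give

$$\big|\nabla(\psi_1-\psi_2)(t)-\nabla(\psi_1-\psi_2)(0)-P(H^{-1}-D^{-1})P^\top t\big|\le C\varepsilon|t|.$$

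Take $t$ of norm $\sqrt s/8$ along an eigenvector whose eigenvalue has modulus $\delta$. Integrate from $0$ to $t$ and from $0$ to $-t$, and average. The linear term cancels, so

$$\max_\pm|(\psi_1-\psi_2)(\pm t)|\ge(\delta-C\varepsilon)s/128.$$

The right-hand side is at most $L/8$, because $\delta\le1/2$. By (2) and the two total variation bounds, Lemma B.3 applies with $A=\log\rho_{NV}+\log4$. This proves (9). ∎

## E Proof of Proposition 4.3

The claim is trivial if $L<1$. Otherwise, center $Y$ at its exact predictive mean and let $t=\sqrt s/8$. For each pair of signs, put $X_1=\pm tY_1$ and $X_2=\pm tY_2$. Let $\ell_{\pm\pm}$ be the product of $e^{X_1}$ and $e^{X_2}$, each clipped to $[K^{-1/4},K^{1/4}]$. These four losses are multiples of members of $\mathcal L_K$.

Under $q$, the coordinates of $Y$ are independent. Hence

$$\frac{\mathbb E_q\ell_{++}\ \mathbb E_q\ell_{--}}{\mathbb E_q\ell_{+-}\ \mathbb E_q\ell_{-+}}=1.$$

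Under the exact predictive law, $(X_1,X_2)$ is centered Gaussian with variances at most $L/64$. For each of the four losses,

$$\mathbb E\ell\le\mathbb E\big[(e^{X_1}+K^{-1/4})(e^{X_2}+K^{-1/4})\big]\le\mathbb Ee^{X_1+X_2}+3\le4\,\mathbb Ee^{X_1+X_2}.$$

After tilting by $e^{X_1+X_2}$, each of $X_1,X_2$ has mean at most $L/32$. Each therefore exceeds $L/4$ with probability at most $e^{-49L/32}\le1/4$. So $\mathbb E\ell\ge\frac12\mathbb Ee^{X_1+X_2}$.

For the unclipped exponentials, the cross ratio equals $e^{4t^2\Sigma_{ij}}$. The exact cross ratio of the four losses, or its reciprocal, is thus at least $e^{4t^2|\Sigma_{ij}|}/64$. The argument for (2) applies to the rule based on $q$, and bounds both by the fourth power of its price. Since $64^{1/4}<3$, the result follows. ∎

## F Proofs of Proposition 4.4 and Corollary 4.2

*Proof of Proposition 4.4.* The function $\log(G_\ell\pi_n)+\frac{\kappa+M}2|\cdot|^2$ is convex. Take $q=N(\theta,(\kappa+M)^{-1}I)$, apply Jensen's inequality, and optimize over $\theta$. This gives the first inequality in

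$$\Big(\frac{2\pi}{\kappa+M}\Big)^{d/2}\sup(G_\ell\pi_n)\le e^{\Lambda(\log G_\ell)}\le R(\ell).\tag{24}$$

The second is the Gibbs variational inequality. Also,

$$1\le R(\ell)\le\operatorname{vol}(B)\sup(G_\ell\pi_n)+\tfrac12,$$

so $R(\ell)\le2\operatorname{vol}(B)\sup(G_\ell\pi_n)$. Now use (2). ∎

*Proof of Corollary 4.2.* In the coordinates $\theta=\sqrt n(\vartheta-\hat\vartheta_n)$, Proposition 4.4 applies with $P=I$, $\kappa=2\lambda$ and $M=\lambda$. Choose a ball $B$ of radius $O(\sqrt L)$ whose mass under $N(0,\mathcal I^{-1})$ is at least $1-1/(4K)$. Condition 2 gives the bound on $\rho_{LC}$.

Let $i$ attain the maximum in the statement. By conditions 2 and 3, the exact and naive predictive laws of $\sqrt n(T_n(Y)-\hat\vartheta_n)_i$ converge weakly, in probability, to centered Gaussians with variances

$$v_0=2(\mathcal I^{-1})_{ii},\qquad v_1=(\mathcal I^{-1})_{ii}+1/\mathcal I_{ii}.$$

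Let the loss equal $K$ when this statistic exceeds $\sqrt{2v_1L}$, and $1$ otherwise. The limit of $R_{NV}$ is at most $2$. The limit of $R$ is at least $K^{1-v_1/v_0-o(1)}$ as $K\to\infty$. Since $\gamma<1-v_1/v_0$, (2) completes the proof. ∎

## G Proof of Proposition 5.1

Fix $a$, and write $G(a,z)=G_1(z)+G_2(z)$ for the expected overage and underage costs. Each term is the convolution of a log-concave function with a Gaussian, and so is log-concave. The function $f=\log G(a,\cdot)$ is bounded below and has logarithmic growth. As before, $f+\frac M2|\cdot|^2$ is convex, so Proposition 3.1 applies.

Each $G_je^{-U}$ is 1-strongly log-concave, so its integral is at most $\sqrt{2\pi}$ times its supremum. The posterior risk $R(a)$ therefore satisfies $R(a)\le2\sqrt{2\pi}\sup e^{f-U}$. Since $g$ is constant, (3) and (19) give

$$|\Lambda(f)+g(0)-\log R(a)|\le M/2+C$$

for all $a,h,b$. This proves the bound $e^{M+C}$.

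The same argument in $\mathbb R^d$ gives $R(a)\le2(2\pi)^{d/2}\sup(G\pi_n)$. The proof of (24) does not use boundedness of the loss, so (24) gives the bound $2(\kappa+M)^{d/2}$.

Let $\xi$ be standard normal and define $x$ by $\Pr(\xi>x)=h/(h+b)$. The Bayes order is $Pm+x\sqrt{v_0}$, and the NVB order is $Pm+x\sqrt{v_1}$. For $j=0,1$, their exact posterior risks are

$$hx\sqrt{v_j}+(h+b)\sqrt{v_0}\ \mathbb E\big(\xi-x\sqrt{v_j/v_0}\big)_+.$$

As $b/h\to\infty$, we have $x^2\sim2\log(b/h)$. Also $\log\mathbb E(\xi-u)_+\sim-u^2/2$ as $u\to\infty$. The two risks are therefore $h(b/h)^{o(1)}$ and $h(b/h)^{1-v_1/v_0+o(1)}$. ∎
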